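\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\define}{\mathrel{\widehat{=}}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\den}{den}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\In}{In}

\title{Computing Semi-algebraic Invariants for Lipschitz Semi-algebraic Dynamical Systems in Singly Exponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Zhan and Zhao gave a sound and complete criterion for semi-algebraic invariants (SAIs) of polynomial dynamical systems with domain and initial condition. We give such a criterion for every semi-algebraic vector field that is locally Lipschitz on a neighbourhood of the domain, and we show that it can be checked in singly exponential time and in polynomial space. The domain, the initial set and the invariant are arbitrary semi-algebraic sets. From quantifier-free input of length $L$, with $n$ state variables and template parameters in all, the set of parameters that yield an invariant is computed in time $L^{n^{O(1)}}$. The main step is to prove that trajectories are convergent Puiseux series whose denominators and finite orders of contact have singly exponential bounds. If ``Lipschitz'' is weakened to ``H\"older'', the problem is undecidable.
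\end{abstract}

\section{Introduction}

A safety proof for a hybrid system must account for its continuous evolutions, whose differential equations can rarely be solved. The deductive approach therefore looks for a set that contains the initial states, avoids the unsafe ones, and cannot be left while the system stays in its current mode. Such a set is called a continuous invariant.

\subsection{Motivation}

Liu, Zhan and Zhao \cite{LZZ} showed that, for a polynomial vector field, the invariance of a semi-algebraic set within a semi-algebraic domain is equivalent to a computable formula of real arithmetic. They closed by asking for vector fields beyond polynomials and for more efficient algorithms. This paper treats the two questions together.

Saturated actuators, ReLU controllers, quadratic drag $-|v|v$ and the Hertz contact force $\max(s,0)^{3/2}$ all give vector fields that are semi-algebraic and locally Lipschitz, but not analytic. The method of \cite{LZZ} reads the local behaviour of a trajectory from the first nonzero Lie derivative of a polynomial. For these fields that derivative need not exist, because trajectories involve fractional powers of time. An algorithm that works with such expansions needs two bounds: how far to expand, and which denominators can occur in the exponents.

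\subsection{Related Work}

Ghorbal and Sogokon \cite{GS} improved the procedure of \cite{LZZ} and gave a second one based on exit sets. Panja and Platzer \cite{PP} recently axiomatized the latter approach. Both decision procedures require polynomial fields. Platzer and Tan \cite{PT} proved completeness for Noetherian functions; these are analytic, and their arithmetic is undecidable in general. Tan and Platzer \cite{TP} decide invariance under non-Zeno switching between polynomial fields. Radicals can be replaced by new variables \cite{LZZZ}, but the new equations are singular where a radicand vanishes. Nagumo's theorem \cite{Nagumo} needs no smoothness, but concerns closed sets without a domain constraint.

The number of Lie derivatives used in \cite{LZZ,GS} is the length of a chain of ideals, for which Novikov and Yakovenko \cite{NY} proved a doubly exponential bound. For polynomial fields, Gabrielov \cite{Gabrielov} and Binyamini \cite{Binyamini} bounded orders of contact singly exponentially. The polynomial case of our complexity bounds can be deduced from their estimates, so the novelty here lies in the nonsmooth case. Their estimates concern nonsingular points of a polynomial field and do not cover a trajectory that starts at a branch point of an algebraic one. For a single autonomous algebraic equation of first order, convergence of Puiseux solutions was proved by Cano, Falkensteiner and Sendra \cite{CFS}.

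Several ideas below are borrowed. The reduction of invariance to inward sets is from \cite{LZZ}. Descending through varieties close to a trajectory goes back to Nesterenko \cite{Nesterenko}. Controlling degrees by deformations and polar varieties is in the spirit of \cite{Gabrielov,Binyamini}. The translation invariance in Lemma~\ref{lm:vertical} is modelled on the stratifications of Halupczok \cite{Halupczok}. Our convergence argument is of the classical Briot--Bouquet type.

\subsection{Our Contribution}

Theorem~\ref{thm:main} extends the main theorem of \cite{LZZ} to all semi-algebraic fields that are locally Lipschitz near the domain, with no restriction on the semi-algebraic sets. It also bounds the cost. Checking a candidate, and deciding whether a template contains an invariant, are in PSPACE. Both take polynomial time when the number of variables and parameters is fixed.

These bounds rest on Theorems~\ref{thm:ram} and~\ref{thm:rank}. For such a field in $\RR^n$, described in degree $d$, every trajectory is, for small $t\ge0$, a convergent series in $t^{1/q}$. A polynomial of degree at most $d$ vanishes along it either identically or to order at most $N$. Both $q$ and $N$ are at most $(n^nd)^{O(n^2)}$. Exponential growth in $n$ is unavoidable for both (Section~\ref{sec:cascade}). Proposition~\ref{prop:undec} shows that the Lipschitz condition cannot be dropped even at a single point.

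\subsection{Paper Organization}

Section~\ref{sec:prelim} collects the tools we cite, and Section~\ref{sec:sai} states the problem. Section~\ref{sec:fund} proves the two bounds on trajectories. Section~\ref{sec:simple} turns them into a criterion for one inequality, and Section~\ref{sec:general} treats arbitrary sets. Section~\ref{sec:case} works out two systems, and Section~\ref{sec:con} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Semi-algebraic Sets and Quantifier Elimination}

Formulas are built from polynomial inequalities with rational coefficients. We identify a formula with the set it defines. Its \emph{length} is measured with polynomials written as sums of monomials, coefficients in binary and exponents in unary. We assume that the length is at least $2$ and at least the number of variables. A map is \emph{semi-algebraic} if its graph is.

\begin{theorem}[Renegar \cite{Renegar}]\label{thm:qe}
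Consider prenex formulas of length $L$ with $n$ variables and a fixed number of quantifier blocks. An equivalent quantifier-free formula, or the truth value of a sentence, can be computed in time $L^{n^{O(1)}}$. It can also be computed in parallel time $(n\log L)^{O(1)}$ with $L^{n^{O(1)}}$ processors.
\end{theorem}

We call these sequential and parallel bounds the \emph{standard bounds}. They are preserved by composing a fixed number of computations on formulas with $O(n)$ variables. Polynomial parallel time can be simulated in polynomial space \cite{Borodin}, so a problem decided within the standard bounds is in PSPACE.

\subsection{Puiseux Series}

Let $\RR\{t^{1/q}\}$ be the ring of convergent power series in $t^{1/q}$. We use Puiseux's theorem in the following form. If a bounded continuous function of small $t>0$ is a root of a nonzero polynomial of degree at most $d$ over $\RR\{t^{1/q}\}$, then it belongs to $\RR\{t^{1/(qe)}\}$ for some $e\le d$. In particular, a bounded semi-algebraic function of small $t>0$ is a convergent Puiseux series.

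A function $\phi$ of small $t>0$ \emph{has an expansion} if, for every $\beta$, it agrees up to $O(t^\beta)$ with a finite sum of terms $ct^\kappa$ with rational $\kappa\ge0$. These terms are uniquely determined, but their denominators may be unbounded. We write $\ord\phi$ for the least exponent that occurs, and $\ord\phi=\infty$ if there is none.

\subsection{Limits of Algebraic Sets}

Closed sets $X_k\subseteq\CC^m$ \emph{converge} to $V$ if every point of $V$ is a limit of points $v_k\in X_k$, and every compact set disjoint from $V$ misses $X_k$ for large $k$. Every sequence of closed sets has a convergent subsequence.

\begin{definition}
A \emph{smooth $(j,\delta)$-set} in $\CC^m$ is the zero set of $m-j$ complex polynomials of degree at most $\delta$ whose differentials are independent at each common zero. A \emph{$(j,\delta)$-limit} is the limit of a sequence of such sets. Either may be empty.
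\end{definition}

The degree of an algebraic set is the sum of the degrees of its components. It is submultiplicative under intersection and does not increase under linear projection. A proper algebraic subset of degree $e$ lies in a hypersurface of degree at most $e$ \cite{Heintz}. By these bounds and the compactness of the space of projective cycles of given dimension and degree, a $(j,\delta)$-limit is an algebraic set of dimension at most $j$ and degree at most $\delta^m$. For this and the other facts on complex analytic sets, see \cite{Chirka}.

\subsection{Semi-algebraic Vector Fields}

Let $f=(f_1,\dots,f_n):\RR^n\to\RR^n$ be semi-algebraic. The graph of each $f_i$ is given by a quantifier-free formula in $(x,z_i)$. Let $\FF_i$ be the set of nonzero polynomials in that formula, and let $h_i$ be their product. We say that $f$ is \emph{described in degree} $d\ge2$ if $\deg h_i\le d$ for all $i$. Let $\Omega$ be the open set of points near which $f$ is Lipschitz.

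\begin{lemma}\label{lm:root}
For every $x$ and $i$, the number $f_i(x)$ is a root of $g(x,\cdot)$ for some $g\in\FF_i$ with $g(x,\cdot)\not\equiv0$. If $\xi\in\RR\{t^{1/q}\}^n$ and $\xi(0)\in\Omega$, then $f(\xi)\in\RR\{t^{1/(qe)}\}^n$ for some $e\le d^n$.
\end{lemma}

\begin{proof}
If the first claim failed, all signs in the formula would be constant for $z_i$ near $f_i(x)$, and the formula would not define a graph. Hence the continuous function $f_i(\xi)$ is a root of the product of those $g(\xi,\cdot)$, $g\in\FF_i$, that are nonzero polynomials over $\RR\{t^{1/q}\}$. Apply Puiseux's theorem to each $i$.
\end{proof}

For $x_0\in\Omega$, let $x(x_0;t)$, or $x(t)$, be the solution of $\dot x=f(x)$ with $x(0)=x_0$. Lemma~\ref{lm:exp} will show that it has an expansion. We can therefore define the \emph{pointwise rank} of a polynomial $p$ by
\[
\gamma_{p,f}(x_0)\define\ord p(x(x_0;t)).
\]
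For polynomial $f$ this is the index of the first nonzero Lie derivative, as in \cite{LZZ}.

\begin{example}\label{eg:hertz}
Let $\dot s=v$, $\dot v=-\max(s,0)^{3/2}$ and $p=1-v$. The trajectory from $(0,1)$ is $s=t-\frac4{35}t^{7/2}+\cdots$, $v=1-\frac25t^{5/2}+\cdots$. The pointwise rank is $5/2$. Along this trajectory $p$ and its first two derivatives vanish at $t=0$, and the third does not exist.
\end{example}

\section{Semi-algebraic Invariant}\label{sec:sai}

\begin{definition}[Continuous Invariant \cite{LZZ}]\label{def:ci}
Let $\Xi\subseteq H\subseteq\RR^n$. A set $P$ is a \emph{continuous invariant} (CI) of $(H,f,\Xi)$ if $\Xi\subseteq P$ and every solution $x:[0,t_1]\to H$ of $\dot x=f(x)$ with $x(0)\in P$ takes all its values in $P$. A semi-algebraic CI is called an \emph{SAI}.
\end{definition}

\begin{definition}
The triple $(H,f,\Xi)$ is a \emph{Lipschitz semi-algebraic system} (LSS) if $H$, $f$ and $\Xi$ are semi-algebraic and $\Xi\subseteq H\subseteq\Omega$.
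\end{definition}

Every polynomial system in the sense of \cite{LZZ} is an LSS. By Theorem~\ref{thm:qe}, the condition $H\subseteq\Omega$ can itself be checked within the standard bounds. Following \cite{LZZ}, define the \emph{inward set} of $A\subseteq\RR^n$ by
\[
\In_f(A)\define\{x_0\in\Omega\mid x(x_0;t)\in A\text{ for all small }t>0\}.
\]

\section{Fundamental Results}\label{sec:fund}

Throughout this section $f$ is described in degree $d$, the polynomial $p$ has degree at most $d$, and $x_0\in\Omega$. Put
\begin{equation}\label{eq:N}
m=2n,\qquad D=(m^{2m}d)^{m+2},\qquad N=D^{2m+2}.
\end{equation}

\begin{theorem}[Ramification Theorem]\label{thm:ram}
There is a positive integer $q\le N$ such that, for small $t\ge0$, both $x(x_0;t)$ and its derivative are given by series in $\RR\{t^{1/q}\}^n$.
\end{theorem}

\begin{theorem}[Rank Theorem]\label{thm:rank}
Either $p(x(x_0;t))=0$ for all small $t\ge0$, or $\gamma_{p,f}(x_0)\le N$.
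\end{theorem}

To prove them we compare the lifted trajectory $\Gamma(t)=(x(t),\dot x(t))$ with a chain of complex varieties. The distances to these varieties cut the exponents of $\Gamma$ into at most $m+1$ ranges. In each long range, $\Gamma$ follows one holomorphic sheet of one variety. Iterated discriminants would give varieties of doubly exponential degree, so we use limits of smooth complete intersections instead. The chain serves only in the proof and is never computed.

We write vectors in $\CC^m$ as $v=(v^x,v^z)$ and call $v$ \emph{vertical} if $v^x=0$. We regard $p$ and the $h_i$ as polynomials on $\CC^m$. Let $\Lambda$ be a Lipschitz constant of $f$ near $x_0$.

\begin{lemma}\label{lm:exp}
The curve $\Gamma$ has an expansion, whose $z$-part is the termwise derivative of its $x$-part. Let $\den(\beta)$ be the least common denominator of its exponents smaller than $\beta$. Then $\den(0)=1$, and $\den(\beta+1)\le d^n\den(\beta)$ for all $\beta\ge0$.
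\end{lemma}

\begin{proof}
Suppose $\xi\in\RR[t^{1/q}]^n$ and $x-\xi=O(t^{\beta+1})$. Then $\dot x=f(\xi)+O(t^{\beta+1})$ by the Lipschitz condition. By Lemma~\ref{lm:root}, $f(\xi)$ is a series in $t^{1/(qe)}$ with $e\le d^n$. Integration approximates $x$ up to $O(t^{\beta+2})$. Starting from $\xi=x_0$ and $\beta=0$, we obtain the expansion by induction.

For the inequality, let $\xi$ consist of the terms of $x$ with exponent smaller than $\beta+1$. The derivatives of the nonconstant ones occur in $\Gamma$ with exponent smaller than $\beta$, so we may take $q=\den(\beta)$.
\end{proof}

Let $V\subseteq\CC^m$ be algebraic and $\pi:\CC^m\to\CC^j$ linear and onto. A \emph{branch} of $V$ is a holomorphic map $s:U\to V$ on a connected open set $U\subseteq\CC^j$ with $\pi(s(u))=u$. Its \emph{test functions} are
\begin{itemize}
\item $p\circ s$, and $(\partial^Ih_i)\circ s$ for all $i$ and all multi-indices with $0\le|I|\le d$;
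\item if $j<n$, the coordinates of $\partial_1s^x\wedge\dots\wedge\partial_js^x\wedge s^z$.
\end{itemize}

\begin{lemma}\label{lm:branch}
Let $V$ be a $(j,\delta)$-limit with $d\le\delta\le m^{2m}d$, and let $\pi$ have finite fibres on $V$. There is a finite union $W\subseteq V$ of $(j-1,m^2\delta)$-limits, empty if $j=0$, with the following properties.
\begin{enumerate}
\item[(a)] Near each $v\in V\setminus W$, the set $V$ is the union of the images of finitely many branches defined near $\pi v$.
\item[(b)] On a branch that avoids $W$, each test function $\phi$ is identically zero or nowhere zero.
\item[(c)] Each such $\phi$ satisfies $A(u,\phi(u))=0$ for a nonzero polynomial $A$ of degree at most $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j=0$ the set $V$ is finite and the claims are trivial. Let $j\ge1$, and let $X_k\to V$ be smooth $(j,\delta)$-sets. Let $J_k$ be the Jacobian determinant of the equations of $X_k$ along $\ker\pi$. By Cramer's rule, on $X_k\setminus\{J_k=0\}$ each test function has the form $G_k$ or $G_k/J_k^j$. The numerator and denominator are polynomials of degree at most $m^2\delta$.

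Let $(G_k)$ be one of these finitely many sequences of numerators, or the sequence $(J_k)$. Let $Y_k$ be the zero set of $G_k$ on those connected components of $X_k$ where $G_k\not\equiv0$. Nonconstant holomorphic functions are open. By Sard's theorem we can therefore choose a regular value $\eta_k$ of $G_k|_{X_k}$ so small that
\[
X_k'=X_k\cap\{G_k=\eta_k\}
\]
passes within $1/k$ of every point of the compact set $Y_k\cap\{|v|\le k\}$. Each $X_k'$ is a smooth $(j-1,m^2\delta)$-set. Pass to a subsequence along which all these sequences converge, and let $W$ be the union of their limits.

Let $v\in V\setminus W$. Since the fibres are finite, $v$ has a neighbourhood $U\times U'$, a product of balls in $\CC^j\times\ker\pi$, whose closure misses $W$ and for which $\overline U\times\partial U'$ misses $V$. For large $k$, the set $X_k$ misses $\overline U\times\partial U'$ and every $Y_k$ misses $U\times U'$. Thus $X_k\cap(U\times U')\to U$ is proper. Its fibres are compact analytic subsets of $\CC^m$, hence finite. So $J_k$ vanishes identically on no component, and therefore has no zero there. The projection is a trivial covering with at most $\delta^m$ sheets.

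By Montel's theorem, along a subsequence these sheets converge to branches of $V$ whose images make up $V\cap(U\times U')$. This proves (a). By the identity theorem, every branch through $v$ agrees near $\pi v$ with one of them. The test functions of the approximating sheets are identically zero or nowhere zero, so Hurwitz's theorem gives (b).

Finally, the graph of a test function over $X_k\setminus\{J_k=0\}$ has dimension $j$ and degree at most $\delta^m(m^2\delta+1)\le D$. Its projection to $\CC^j\times\CC$ lies in the zero set of a polynomial $A_k$ of degree at most $D$ and norm $1$. A limit point of the $A_k$ gives (c) locally, hence on the whole branch.
\end{proof}

For an algebraic set $Z\subseteq\CC^m$, put
\[
\nu(Z)=\ord\min\{1,\dist(\Gamma(t),Z)\}.
\]
The function on the right has an expansion, because $\min\{1,\dist(\cdot,Z)\}$ is Lipschitz and semi-algebraic. We have $\nu(\emptyset)=0$ and $\nu(Z\cup Z')=\max\{\nu(Z),\nu(Z')\}$.

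For an integer $\alpha\ge1$, let $\zeta_\alpha$ be the sum of the terms of $\Gamma$ with exponent smaller than $\alpha+1$. It is a polynomial in $\tau$, where $t=\tau^{\den(\alpha+1)}$. Let $\mathcal Z$ be the closure of
\[
\{(\tau,v)\in\CC\times\CC^m\mid\tau\ne0,\ \zeta_\alpha+t^\alpha v\in Z\},
\]
and let $Z^{(\alpha)}$ be its fibre over $\tau=0$. The set $\mathcal Z$ is algebraic, and $\tau$ is nonconstant on each of its components. Hence $\dim Z^{(\alpha)}\le\dim Z$, and $\tau$ is an open map on $\mathcal Z$. Every point over $\tau=0$ is thus a limit of points with real $\tau>0$. It follows that
\begin{equation}\label{eq:empty}
\nu(Z)<\alpha\quad\Longrightarrow\quad Z^{(\alpha)}=\emptyset .
\end{equation}

We now build the chain, in which $V_j$ is a $(j,m^{2(m-j)}d)$-limit. Start from $V_m=\CC^m$. Given $V_j$, choose $\pi_j:\CC^m\to\CC^j$ with finite fibres on $V_j$ and with $\ker\pi_j\cap V_j^{(\alpha)}$ finite for all integers $\alpha\ge1$. Each of these countably many conditions holds for a generic linear map, so $\pi_j$ exists. Let $W_j$ be given by Lemma~\ref{lm:branch}. Among the limits that make up $W_j$, let $V_{j-1}$ have the largest $\nu$, with $V_{-1}=\emptyset$. Writing $\nu_j=\nu(V_j)$, we have
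\[
0=\nu_{-1}\le\nu_0\le\dots\le\nu_m=\infty,\qquad \nu(W_j)=\nu_{j-1}.
\]
Let $j_*$ be the least index with $\nu_{j_*}=\infty$. For $0\le j\le j_*$ put $\alpha_j=\lfloor\nu_{j-1}\rfloor+1$, and call $j$ \emph{long} if $\alpha_j<\nu_j$. In particular $j_*$ is long. When $j$ is fixed we write $\alpha$, $\pi$, $\zeta$ for $\alpha_j$, $\pi_j$, $\zeta_{\alpha_j}$.

\begin{lemma}\label{lm:sheet}
Let $j$ be long. There are an integer $q=e\den(\alpha+1)$ with $1\le e\le D$ and a holomorphic germ $F:(\CC\times\CC^j,0)\to(\CC^m,0)$ with $\pi F(\tau,\lambda)=\lambda$ such that the map
\[
\Sigma(\tau,\lambda)=\zeta+t^\alpha F(\tau,\lambda),\qquad t=\tau^q,
\]
has the following properties.
\begin{enumerate}
\item[(a)] Near each point with $\tau\ne0$, we have $\Sigma=s(\pi\zeta+t^\alpha\lambda)$ for a branch $s$ of $V_j$ that avoids $W_j$.
\item[(b)] As a function of $(\tau,\lambda)$, each test function is either zero or $t^\kappa$ times a holomorphic germ that is nonzero at the origin, where $0\le\kappa\le D\alpha$.
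\item[(c)] For small real $\tau>0$, put $\lambda_\Gamma=t^{-\alpha}\pi(\Gamma-\zeta)=O(t)$ and $w=\Sigma(\tau,\lambda_\Gamma)$. Then $\pi w=\pi\Gamma$ and $\ord(\Gamma-w)=\nu_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
First let $t=\tau^{\den(\alpha+1)}$. Choose $\rho>0$ such that $\ker\pi\cap V_j^{(\alpha)}$ has no point with $0<|v|\le\rho$. By compactness and (\ref{eq:empty}), there is $\epsilon>0$ with the following property. Whenever
\[
0<|\tau|<\epsilon,\qquad|\pi v|<\epsilon,\qquad|v|\le\rho,\qquad\zeta+t^\alpha v\in V_j,
\]
we have $|v|<\rho$ and $\zeta+t^\alpha v\notin W_j$.

Over each $(\tau,\lambda)$, consider the germs of branches through these points with $\pi v=\lambda$. No point reaches $|v|=\rho$, so by Lemma~\ref{lm:branch}(a) the germs form a covering of $\{0<|\tau|<\epsilon\}\times\{|\lambda|<\epsilon\}$. Distinct germs take distinct values at generic nearby points. The covering therefore has degree at most $\deg V_j\le D$.

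Over real $\tau>0$ the covering splits into finitely many sections. The base has fundamental group $\mathbb Z$, so each section becomes single-valued after replacing $\tau$ by $\tau^e$ for some $e\le D$. The corresponding map $F=v$ is bounded, and hence extends holomorphically across $\tau=0$. The choice of $\rho$ gives $F(0,0)=0$. Thus every section satisfies (a).

By (a), the derivative of $s$ is $F_\lambda$. Each test function $\phi$ is therefore holomorphic in $(\tau,\lambda)$, also at $\tau=0$. Suppose $\phi\not\equiv0$. By Lemma~\ref{lm:branch}(b) it has no zero with $\tau\ne0$. Write $\phi=\tau^k\phi_1$ with $\phi_1(0,\cdot)\not\equiv0$. Hurwitz's theorem gives $\phi_1(0,0)\ne0$. Take $A(u,Y)$ from Lemma~\ref{lm:branch}(c) and remove its factors $Y$, so that $A(u,0)\not\equiv0$. Near the origin,
\[
|A(\pi\zeta+t^\alpha\lambda,0)|=O(|\phi|)=O(|\tau|^k).
\]
Some derivative of $A(u,0)$, of order $r\le D$, is a nonzero constant. Cauchy's estimate in $\lambda$ gives $|t|^{\alpha r}=O(|\tau|^k)$. Hence $k/q\le D\alpha$, and every section satisfies (b).

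For (c), note that $\dist(\Gamma(t),V_j)=o(t^\alpha)$. A nearest point of $V_j$ therefore lies on one of the sections. Each $F$ is Lipschitz in $\lambda$, so the minimum of $|\Gamma-w|$ over the sections is comparable to $\dist(\Gamma,V_j)$. Each of the finitely many differences $\Gamma-w$ has an expansion, so one of them has order $\nu_j$. We choose that section.
\end{proof}

Let $T\subseteq\CC^m$ be the image of $F_\lambda(0,0)$, and $T^x$ its projection to the $x$-coordinates. The map $\pi$ is an isomorphism from $T$ to $\CC^j$. The sheet $\Sigma$ need not be real and need not lie in the graph of $f$. The next lemma shows that the real Lipschitz condition still constrains it.

\begin{lemma}\label{lm:vertical}
Let $j$ be long.
\begin{enumerate}
\item[(a)] The space $T$ contains no nonzero vertical vector.
\item[(b)] If $D\alpha<\nu_j<\infty$ and $\Gamma-w=t^{\nu_j}(c+o(1))$, then $c^x\notin T^x$.
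\end{enumerate}
\end{lemma}

\begin{proof}
Fix a finite $\beta$ with $\alpha<\beta\le\nu_j$ and write $\Gamma-w=t^\beta(c+o(1))$. Thus $c=0$ if $\beta<\nu_j$. For $u\in\CC^j$ put
\[
w_u=\Sigma(\tau,\lambda_\Gamma+t^{\beta-\alpha}u)=w+t^\beta\bigl(F_\lambda(0,0)u+o(1)\bigr).
\]
Fix $i$. By Lemma~\ref{lm:sheet}(b), each $\partial^Ih_i(w_u)$ is zero or equals $t^{\kappa_I}(k_I+o(1))$ with $k_I\ne0$. Neither this alternative nor $\kappa_I$ and $k_I$ depend on $u$. Let $\mu$ be the least of the numbers $\kappa_I+\beta|I|$. Taylor's formula gives, locally uniformly in $v$,
\[
t^{-\mu}h_i(w_u+t^\beta v)\longrightarrow\bar h_i(v)\define\sum_{\kappa_I+\beta|I|=\mu}\frac{k_I}{I!}\,v^I .
\]
The polynomial $\bar h_i$ is nonzero and, like $h_i$, involves only $x$ and $z_i$. It does not depend on $u$, so it is invariant under translation by $T$.

Let $a\in\RR^n$. The point of the graph of $f$ over $x(t)+t^\beta a$ is $\Gamma+t^\beta(a,b(t))$ with $|b(t)|\le\Lambda|a|$. By Lemma~\ref{lm:root}, $h_i$ vanishes there. Taking a limit point of $b(t)$, we obtain:
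\begin{equation}\label{eq:cone}
\text{for each $a\in\RR^n$ there is $b$ with $|b|\le\Lambda|a|$ and }\bar h_i\bigl(c+(a,b)\bigr)=0 .
\end{equation}

(a) Take $\beta<\nu_j$. Suppose $T$ contains a vertical vector whose $z_i$-coordinate is nonzero. Then $\bar h_i$ depends on $x$ alone. By (\ref{eq:cone}) it vanishes on $\RR^n$, which is impossible.

(b) Take $\beta=\nu_j$. Since $0\le\kappa_I\le D\alpha<\beta$, all terms of $\bar h_i$ have the same $|I|$. So $\bar h_i$ is homogeneous. Suppose $c^x\in T^x$, so that $c\in(0,c')+T$ for some $c'$. We have $c\ne0$ and $\pi c=0$, hence $c\notin T$. Thus $c_i'\ne0$ for some $i$. Choose $a\in\RR^n$ with $\bar h_i(a,\cdot)\not\equiv0$, and apply (\ref{eq:cone}) to $ra$ for small $r>0$. Translation invariance and homogeneity show that $\bar h_i(a,\cdot)$ has a root $(c_i'+O(r))/r$. These roots are unbounded as $r\to0$, a contradiction.
\end{proof}

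We can now prove the two theorems.

\begin{proof}[Proof of Theorem~\ref{thm:ram}]
We claim that $\den(\nu_j)\le D^2\den(\nu_{j-1})$ for $0\le j\le j_*$. Since $\alpha+1\le\nu_{j-1}+2$ and $d^{2n}\le D$, Lemma~\ref{lm:exp} gives $\den(\alpha+1)\le D\den(\nu_{j-1})$. This proves the claim if $j$ is not long.

If $j$ is long, take $q$ from Lemma~\ref{lm:sheet}. It suffices to show that all exponents of $\Gamma$ below $\nu_j$ lie in $\frac1q\mathbb Z$. Otherwise, let $ct^\beta$ be the first term that fails, so that $\alpha+1\le\beta<\nu_j$. The vector $c$ is vertical, since a term $t^\beta$ in $x$ would give a term $t^{\beta-1}$ in $\dot x$. We have $\lambda_\Gamma=\lambda_1+t^{\beta-\alpha}(\pi c+o(1))$, where $\lambda_1$ is a polynomial in $\tau$ with $\lambda_1(0)=0$. Hence
\[
w=\Sigma(\tau,\lambda_1)+t^\beta\bigl(F_\lambda(0,0)\pi c+o(1)\bigr).
\]
The first summand is a power series in $\tau$, and $\ord(\Gamma-w)>\beta$. Comparing coefficients of $t^\beta$ gives $c\in T$. This contradicts Lemma~\ref{lm:vertical}(a) and proves the claim.

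Now let $j=j_*$. The estimates above show that its integer $q$ is at most $D^{2(m+1)}=N$. The expansion $\hat\Gamma=(\hat x,\hat z)$ is a formal power series in $\tau$, and $\hat\Gamma=\Sigma(\tau,\hat\lambda)$, where $\hat\lambda$ is the expansion of $\lambda_\Gamma$. We show that it converges.

By Lemma~\ref{lm:vertical}(a), there is a linear $\ell:\CC^n\to\CC^j$ for which $\ell F^x_\lambda(0,0)$ is invertible. Use $\ell F^x(\tau,\lambda)$ as the new coordinate $\lambda$, keeping the notation. With $a=q\alpha$ we then have $\ell\hat x=\ell\zeta^x+\tau^a\hat\lambda$ and $\hat\lambda(0)=0$. The identity $d\hat x/d\tau=q\tau^{q-1}\hat z$ yields
\[
(\tau^a\hat\lambda)'=b(\tau)+\tau^aB(\tau,\hat\lambda),\qquad B=q\tau^{q-1}\ell F^z,
\]
with $b$ a polynomial. Integrating, we get
\begin{equation}\label{eq:fix}
\hat\lambda(\tau)=\lambda_0(\tau)+\tau\int_0^1r^aB\bigl(r\tau,\hat\lambda(r\tau)\bigr)\,dr .
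\end{equation}
Here $\lambda_0=\tau^{-a}\int_0^\tau b$ is a Laurent polynomial, and (\ref{eq:fix}) forces it to be a polynomial that vanishes at $0$. Equation (\ref{eq:fix}) determines the coefficients of $\hat\lambda$ recursively. On a sufficiently small disc, its right side is a contraction of a ball of bounded holomorphic maps. So $\hat\lambda$ converges, and hence so does $\hat\Gamma$.

Let $\xi(t)$ be the sum of $\hat x$. Both $\xi-x$ and $\dot\xi-\dot x$ have infinite order, hence so does $\dot\xi-f(\xi)$. By Lemma~\ref{lm:root} the latter is a convergent Puiseux series, so it is zero. Uniqueness of solutions gives $\xi=x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
We claim that $\nu_j\le D\alpha_j+1$ for $j<j_*$. We may assume $\nu_j>D\alpha_j$, so $j$ is long. By Theorem~\ref{thm:ram},
\[
\Delta=\Gamma-w=t^{\nu_j}(c+o(1))
\]
is a convergent Puiseux series and may be differentiated termwise. Let $\omega(t)$ be the exterior product of the columns of $F^x_\lambda(\tau,\lambda_\Gamma)$, with $\omega=1$ if $j=0$. Lemma~\ref{lm:vertical} says that $\omega(0)\wedge c^x\ne0$.

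Locally in $t>0$ we have $w=s(\pi\Gamma)$ for a fixed branch $s$, so $\omega\wedge\dot w^x=0$. Moreover $w^z=\dot x-\Delta^z=\dot w^x+\dot\Delta^x-\Delta^z$. Therefore
\[
\omega\wedge w^z=\omega\wedge(\dot\Delta^x-\Delta^z)=\nu_j\,t^{\nu_j-1}\bigl(\omega(0)\wedge c^x+o(1)\bigr).
\]
The coordinates of the left side are test functions. Lemma~\ref{lm:sheet}(b) gives $\nu_j-1\le D\alpha_j$, as claimed.

Since $\alpha_j\le\nu_{j-1}+1$ and $D\ge3$, we get $\nu_j+2\le D(\nu_{j-1}+2)$. Hence $\alpha_{j_*}\le2D^m$. For $j=j_*$, the convergent series $\Gamma-w$ has infinite order, so $\Gamma=w$. Thus $p(x(t))$ is the value of a test function. By Lemma~\ref{lm:sheet}(b), it is zero or has order at most $2D^{m+1}\le N$.
\end{proof}

\section{Generating SAI in Simple Case}\label{sec:simple}

We first describe $\In_f(p\ge0)$. By Section~\ref{sec:fund}, it suffices to know the Taylor polynomial of $x(x_0;\tau^q)$ of degree $qN$. Quantifying over its coefficients would take exponentially many variables. We obtain them instead as limits of Lie derivatives at later points of the trajectory, which takes only $O(n)$ variables.

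Let $\FF_i'$ consist of those polynomials $\partial^kg/\partial z_i^k$, with $g\in\FF_i$ and $k\ge0$, that involve $z_i$. It has at most $d$ members. For $\mathbf g=(g_1,\dots,g_n)\in\prod_i\FF_i'$ and $1\le q\le N$, define in the variables $(y,z,\sigma)\in\RR^{2n+1}$
\[
E=\prod_{i=1}^n\partial_{z_i}g_i(y,z_i),\qquad
\DD=\frac{\partial}{\partial\sigma}+q\sigma^{q-1}\sum_{i=1}^n\left(z_i\frac{\partial}{\partial y_i}-\frac{\nabla_yg_i(y,z_i)\cdot z}{\partial_{z_i}g_i(y,z_i)}\,\frac{\partial}{\partial z_i}\right).
\]
Put $R=qN$ and
\[
\Theta(\tau)=\sum_{k=0}^R\frac{\tau^k}{k!}\,\DD^ky .
\]
Using the maximum norm, let $\psi_{\mathbf g,q}$ be the following formula with free variable $x$:
\begin{equation}\label{eq:psi}
\begin{split}
&\exists K>0\ \ \forall\varepsilon>0\ \ \exists y,z,\sigma\ \ \forall\tau\in[0,1/K].\\
&\qquad E\ne0\ \wedge\ |y-x|\le\varepsilon\ \wedge\ \bigwedge_{k=0}^R|\DD^ky|\le K\\
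&\qquad\wedge\ |\Theta'(\tau)-q\tau^{q-1}f(\Theta(\tau))|\le K\tau^R+\varepsilon\\
&\qquad\wedge\ p(\Theta(\tau))\ge-K\tau^{R+1}-\varepsilon .
\end{split}
\end{equation}
Finally, let $\psi(p,f)\define\bigvee_{\mathbf g,q}\psi_{\mathbf g,q}$.

\begin{theorem}[Criterion Theorem]\label{thm:crit}
A point $x_0\in\Omega$ belongs to $\In_f(p\ge0)$ if and only if it satisfies $\psi(p,f)$. A quantifier-free equivalent of $\psi(p,f)$ can be computed from $p$ and $f$ within the standard bounds.
\end{theorem}

\begin{proof}
``$\Rightarrow$'' Take $q$ from Theorem~\ref{thm:ram}. Then $X(\sigma)=x(\sigma^q)$ and $Z(\sigma)=f(X(\sigma))$ are convergent power series for small $\sigma\ge0$. By Lemma~\ref{lm:root}, each $Z_i(\sigma)$ is a simple root of $g_i(X(\sigma),\cdot)$ for some $g_i\in\FF_i'$. Along $(X,Z)$ every polynomial has constant sign for small $\sigma>0$, so one tuple $\mathbf g$ works for all such $\sigma$.

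Differentiating $g_i(X,Z_i)=0$ shows that $(X(\sigma),Z(\sigma),\sigma)$ is an integral curve of $\DD$ on which $E\ne0$. At its points, $\DD^ky=X^{(k)}(\sigma)$. As $\sigma\to0$, the polynomial $\Theta$ therefore tends to the Taylor polynomial $\Theta_0$ of $X$ at $0$ of degree $R$.

We have $\Theta_0-X=O(\tau^{R+1})$, $\Theta_0'-X'=O(\tau^R)$ and $p(X)\ge0$. For large $K$, then, $\Theta_0([0,1/K])\subseteq\Omega$, the last two lines of (\ref{eq:psi}) hold for $\Theta_0$ with $\varepsilon=0$, and $|X^{(k)}(0)|<K$ for $k\le R$. Since $f$ is uniformly continuous near this compact arc, for each $\varepsilon>0$ every sufficiently small $\sigma>0$ gives a witness.

``$\Leftarrow$'' Fix $\mathbf g$, $q$ and $K$ as in (\ref{eq:psi}), and let $\varepsilon\to0$. The coefficients of $\Theta$ stay bounded, so a subsequence tends to a polynomial $\Theta_0$ with $\Theta_0(0)=x_0$. As $f$ is continuous near $x_0$, for small $\tau\ge0$ we have
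\[
|\Theta_0'-q\tau^{q-1}f(\Theta_0)|\le K\tau^R,\qquad p(\Theta_0)\ge-K\tau^{R+1}.
\]
The curve $X(\tau)=x(\tau^q)$ solves $X'=q\tau^{q-1}f(X)$. Gronwall's inequality gives $\Theta_0-X=O(\tau^{R+1})$. Hence $p(x(t))\ge-O(t^{N+1/q})$. By Theorem~\ref{thm:rank}, $p(x(t))$ is zero or is asymptotic to $ct^\kappa$ with $c\ne0$ and $\kappa\le N$. In the second case $c>0$, so $x_0\in\In_f(p\ge0)$.

It remains to bound the cost. If the input has length $L$, we may take $d\le L$. Then $N=L^{O(n^3)}$, and there are at most $d^nN$ disjuncts. The derivation $\DD_0=E\DD$ has polynomial coefficients, and $\DD^ky=A_k/E^{2k}$, where
\[
A_0=y,\qquad A_{k+1}=E\,\DD_0A_k-2k\,A_k\,\DD_0E .
\]
For $k\le R$ these polynomials have degree $N^{O(1)}$, so they lie in a space of dimension $N^{O(n)}$. The recurrence is linear. Each $A_k$ is thus obtained from a product of at most $N^2$ explicit rational matrices, which a balanced multiplication tree evaluates within the standard bounds.

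In (\ref{eq:psi}), name $\Theta(\tau)$ and $f(\Theta(\tau))$ by $2n$ further universal variables, and clear denominators by even powers of $E$. The result has length $L^{n^{O(1)}}$, four quantifier blocks and $O(n)$ variables. Apply Theorem~\ref{thm:qe} to each disjunct.
\end{proof}

Consider an LSS with domain $r(x)\ge0$ and a candidate $p(x)\ge0$. The candidate is closed, so the third condition of Theorem~\ref{thm:topo} below holds automatically. It is therefore an SAI exactly when
\[
\forall x.\ (\Xi\to p\ge0)\wedge\bigl(p\ge0\wedge r\ge0\wedge\psi(r,f)\to\psi(p,f)\bigr).
\]
The template method of \cite{LZZ} now takes the following form.
\begin{enumerate}
\item[I.] Choose a template $p(u,x)$, and treat its parameters as state variables with $\dot u=0$.
\item[II.] Form the condition above and eliminate $x$. This gives exactly the parameters that yield an SAI.
\item[III.] If that set is nonempty, pick a real algebraic point in it.
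\end{enumerate}

\section{General Case}\label{sec:general}

\subsection{Necessary and Sufficient Condition for CI}

The next theorem is due to Liu, Zhan and Zhao \cite{LZZ}. We include a proof because our field is Lipschitz only near $H$.

\begin{theorem}\label{thm:topo}
Let $\Xi\subseteq H\subseteq\Omega$. A set $P$ is a CI of $(H,f,\Xi)$ if and only if
\begin{enumerate}
\item $\Xi\subseteq P$;
\item $P\cap H\cap\In_f(H)\subseteq\In_f(P)$;
\item $H\cap\In_{-f}(H)\cap\In_{-f}(P)\subseteq P$.
\end{enumerate}
\end{theorem}

\begin{proof}
A point that violates condition 2 starts a short solution in $H$ that leaves $P$. A point that violates condition 3 ends one. So the conditions are necessary.

Conversely, suppose a solution $x:[0,t_1]\to H$ starts in $P$ and leaves it. Put $t_0=\inf\{t\mid x(t)\notin P\}$. If $x(t_0)\in P$, then $t_0<t_1$ and $x(t_0)$ violates condition 2. Otherwise $t_0>0$ and $x(t_0)$ violates condition 3.
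\end{proof}

\subsection{Necessary and Sufficient Condition for SAI}

Write a quantifier-free formula $A$ as a Boolean combination of atoms $p\ge0$. Let $\varphi_A^+$ and $\varphi_A^-$ result from replacing each atom by $\psi(p,f)$ and by $\psi(p,-f)$, respectively.

\begin{lemma}\label{lm:bool}
We have $\In_{f}(A)=\Omega\cap\varphi_A^+$ and $\In_{-f}(A)=\Omega\cap\varphi_A^-$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:ram}, each atom has a constant truth value along the trajectory for small $t>0$. Theorem~\ref{thm:crit} gives that value. The same holds for $-f$.
\end{proof}

A \emph{template} is a quantifier-free formula $P(u,x)$, possibly without parameters. We form $\varphi_P^\pm$ with respect to the field $\dot u=0$, $\dot x=f(x)$.

\begin{theorem}[Main Result]\label{thm:main}
Let $(H,f,\Xi)$ be a Lipschitz semi-algebraic system and $P(u,x)$ a template. The set $P(u,\cdot)$ is an SAI if and only if $u$ satisfies
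\begin{equation}\label{eq:main}
\forall x.\ (\Xi\to P)\ \wedge\ (P\wedge H\wedge\varphi_H^+\to\varphi_P^+)\ \wedge\ (\neg P\wedge H\wedge\varphi_H^-\to\neg\varphi_P^-).
\end{equation}
Let the quantifier-free formulas for $H$, $\Xi$, $P$ and the graphs of the $f_i$ have total length $L$, and let $n$ count the state variables and parameters together. Then:
\begin{enumerate}
\item[(a)] A quantifier-free description of the set of all such $u$ can be computed in time $L^{n^{O(1)}}$.
\item[(b)] Deciding whether this set is nonempty, and in particular whether a given semi-algebraic set is an SAI, takes time $L^{n^{O(1)}}$ and is in PSPACE.
\end{enumerate}
\end{theorem}

\begin{proof}
The equivalence follows from Theorem~\ref{thm:topo} and Lemma~\ref{lm:bool}. There are $O(L)$ atoms, so by Theorem~\ref{thm:crit} the body of (\ref{eq:main}) can be made quantifier-free within the standard bounds. Apply Theorem~\ref{thm:qe} with the prefix $\forall x$ for (a), and with $\exists u\,\forall x$ for (b).
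\end{proof}

\begin{remark}
Suppose $f$ is instead given by an expression with $r$ operations, such as sums, products, quotients, maxima and square roots. Its graph has an existential description with one variable per operation. One more use of Theorem~\ref{thm:qe} shows that the theorem holds with $n+r$ in place of $n$.
\end{remark}

\subsection{Necessity of the Lipschitz Condition}

Uniqueness of forward solutions cannot replace the Lipschitz condition. The construction below uses the familiar encoding of integers by periodic motions. Homogeneous fields also underlie Korda's proof that stability is undecidable \cite{Korda}.

\begin{proposition}\label{prop:undec}
There is an $n$ such that, for every rational $\theta\in(0,1)$, some semi-algebraic field $f$ on $\RR^n$ has the following properties. It is $\theta$-H\"older, analytic outside the origin, and has unique forward solutions. No algorithm decides, given a compact semi-algebraic $H$, whether $\RR^n\setminus\{0\}$ is a CI of $(H,f,H\setminus\{0\})$.
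\end{proposition}

\begin{proof}
For some fixed $r$, it is undecidable whether a nonconstant integer polynomial $G$ has a zero in $\NN^r$ \cite{Matiyasevich}. For $x=(a,w)\in\RR^{r+1}\times\CC^{r+1}$, with the Euclidean norm, put
\[
f(x)=-|x|^{\theta-1}x+|x|^{\theta-2}\bigl(0,(\mathrm i\,a_kw_k)_{k=0}^r\bigr),\qquad f(0)=0 .
\]
This field is homogeneous of degree $\theta$ and analytic outside $0$, hence $\theta$-H\"older. The norm never increases along a solution, so forward solutions are unique. In the time $s$ given by $ds=|x|^{\theta-1}dt$, a nonzero solution is
\[
a_k=e^{-s}a_k(0),\qquad w_k=e^{-s+\mathrm i\omega_ks}w_k(0),\qquad\omega_k=a_k(0)/|x(0)| .
\]
It reaches $0$ at a finite time $t$, as $s\to\infty$. Let $G^h(a_0,\dots,a_r)$ be the homogenization of $G$, and define the compact set $H\ni0$ by
\[
|x|^2\le a_0\ \wedge\ G^h(a)=0\ \wedge\ \bigwedge_{k=0}^r\bigl(a_k\ge0\ \wedge\ |w_k|=a_0\ \wedge\ a_0|w_k-a_0|\le a_k|w_0-a_0|\bigr).
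\]
Invariance fails exactly when some nonzero solution stays in $H$ for all $s\ge0$. On such a solution $a_0>0$, and $w_0=a_0$ recurs with period $2\pi/\omega_0$. At those times $w_k=a_0$ for all $k$. So the ratios $a_k/a_0=\omega_k/\omega_0$ are natural numbers, and they form a zero of $G$.

Conversely, let $G(l_1,\dots,l_r)=0$ with $l_k\in\NN$, and put $l_0=1$. Start from $a_k=\epsilon l_k$, $w_k=\epsilon$ with $\epsilon>0$ small. This solution stays in $H$, because $|e^{\mathrm il\phi}-1|\le l\,|e^{\mathrm i\phi}-1|$ for $l\in\NN$.
\end{proof}

\section{Case Study}\label{sec:case}

Both systems below are analysed by hand.

\subsection{Impact with Hertz Contact}

Example~\ref{eg:hertz} models a body with position $s$ and velocity $v$ that meets an elastic wall at $s=0$. Take $H=\RR^2$, $\Xi=\{(0,0)\}$ and the template
\[
P\define v<1\vee(v=1\wedge s=u),
\]
which is neither open nor closed. The velocity never increases, and $s$ is strictly increasing while $v\ge1$. So condition 3 of Theorem~\ref{thm:topo} always holds, and condition 2 reduces to $(u,1)\in\In_f(v<1)$.

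This is true for $u>0$, where $\dot v<0$, and false for $u<0$, where $v$ is locally constant. For $u=0$ it is true because of the term $-\frac25t^{5/2}$, which no Lie derivative at $(0,1)$ detects. In (\ref{eq:psi}), this trajectory is captured by $q=2$, $g_1=z_1-v$ and $g_2=z_2^2-s^3$. Thus $P$ is an SAI exactly when $u\ge0$.

\subsection{Cascades of Power Laws}\label{sec:cascade}

For an integer $k\ge2$, consider $\dot x_1=1$ and $\dot x_{i+1}=|x_i|^{1+1/k}$ for $i<n$. This field is locally Lipschitz and is described in degree $2k+3$. From the origin, $x_i$ is a positive multiple of $t^{\beta_i}$, where $\beta_1=1$ and $\beta_{i+1}=1+(1+1/k)\beta_i$. Hence
\[
\beta_n=\frac{(k+1)^n}{k^{n-1}}-k,
\]
which has denominator $k^{n-1}$. With $\dot x_{i+1}=x_i^k$ instead, $x_n$ has order $1+k+\dots+k^{n-1}$. So neither Theorem~\ref{thm:ram} nor Theorem~\ref{thm:rank} holds with a bound $d^{o(n)}$.

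\section{Conclusions}\label{sec:con}

Semi-algebraic invariants of Lipschitz semi-algebraic systems can be checked, and generated from templates, in singly exponential time. The associated decision problems lie in PSPACE. The Lipschitz condition cannot be weakened to a H\"older condition.

Some questions remain open. We have not determined the exact complexity: checking an SAI is at least as hard as deciding emptiness of a semi-algebraic set, but we do not prove PSPACE-hardness. For fixed $n$, our bounds on ramification and rank are $d^{O(n^2)}$, while the examples only reach order $d^{n-1}$. Finally, we have not implemented the criterion. A practical version would need a stopping test that adapts to the input in place of the worst-case number $N$.

\end{document}
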